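# COUNT THE QUERIES: A SHORT PROOF THAT CONTEXT REWRITING MAKES COMPOSITION DEPTH LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Composing $H$ lookup tables can require $\Theta(H)$ layers of causal attention, while a model that rewrites its context into memories needs only $O(\log H)$. This is the main theorem of the paper introducing the Predictive Abstraction Transformer (PAT), which imports its lower bound from Chen, Peng and Wu. We give a short proof of the whole theorem that relies on no outside result. For the lower bound, we encode a table by its replies to a few attention queries and apply the pigeonhole principle once per table. For the upper bounds, we use attention as a nearest-neighbor lookup. On the original task sizes, causal depth is exactly $H+1$, and rewriting uses $\lceil\log_2H\rceil+2$ layers with two heads. With other table sizes, the same proof raises the causal depth bound for $N$ tokens from $\Theta(\log\log N)$ to $\Theta(\sqrt{\log N/\log\log N})$.

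## 1 INTRODUCTION

A causal model computes a token's state before seeing the question that follows it. If the question decides how earlier facts link together, the earlier tokens cannot prepare those links. A model that revisits its context can prepare them all at once. Theorem H.1.1 of the PAT paper (Anonymous, 2026) turns this contrast into an exponential gap in depth.

Most of that theorem's difficulty lies in a cited result. Chen et al. (2024) simulate a causal model by a multi-party protocol and construct an *indistinguishable decomposition* of its inputs. Their induction carries a large set of joint assignments to all earlier tables. Each step extracts a rectangle from this set, fixes three groups of transcripts, and bounds the density that survives.

The first contribution here is a lower bound that needs no such set. We reverse the order of quantifiers: first fix the earlier tables arbitrarily, then find a family of continuations for that one prefix. These continuations issue few distinct attention queries, yet reach many entries of the next table. Many versions of that table therefore answer all the queries identically, and a few of those versions extend the family. No density is carried between steps and no rectangle is extracted. The base case is immediate, and the argument treats a single output bit directly.

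The second contribution is one lookup rule for both upper bounds. We place each table along its own coordinate axis, so that one vector addition applies all the question's choices. Pointers are short enough for every layer to write into fresh coordinates. This removes the selector tests and cancelling head pairs of the PAT construction.

The third contribution is a by-product. The lower bound uses the table sizes through three inequalities, which much shorter inputs also satisfy (Corollary 6.1).

## 2 Related work

**Lower bounds for causal attention.** The closest work is Chen et al. (2024), and the task and its original sizes are theirs. We also keep three of their ideas: restricting inputs to a product of small sets of tables, choosing those tables greedily to reach many values, and exploiting that the final token has not yet noticed the newest table. Our changes are the induction over a fixed prefix and the single encoding that replaces their decomposition. Ye et al. (2026) adapt the decomposition to hybrid attention, and Arunachalam et al. (2026) invoke the lower bound through a reduction. Summarizing a block by partial softmax sums comes from one-layer lower bounds (Sanford et al., 2023; Peng et al., 2024).

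**Composition in logarithmic depth.** Pointer doubling is classical (Wyllie, 1979). Sanford et al. (2024) implement it with attention, and Chen et al. (2024) give a logarithmic-depth encoder for the present task. Anonymous (2026) does so with shared projections and attention-only memories, and we keep those restrictions. Our quadratic attention score is the standard reduction of nearest-neighbor search to an inner product.

## 3 Rewriting is exponentially shallower than causal attention

**The task.** Write $[q]=\{1,\dots,q\}$ and let $H\ge2$. Fix positive integers $q_0,r_1,\dots,r_H$ and positive even integers $s_1,\dots,s_{H-1}$. Put $q_j=r_js_j$ for $1\le j<H$. An input consists of tables $f_j:[q_{j-1}]\to[r_j]$, a start $y_0=x_0\in[q_0]$, and selectors $w\in W=[s_1]\times\dots\times[s_{H-1}]$. Define

$$x_j=f_j(y_{j-1}),\qquad y_j=(w_j-1)r_j+x_j .$$

The input lists $f_H,\dots,f_1$ with one entry per token, then $x_0$, then a final token holding $w$ and a bit index. Its length is $N=2+\sum_{j<H}q_j$. The answer is the indexed bit of $x_H-1$, which has $J=\lceil\log_2r_H\rceil$ bits.

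The PAT theorem concerns the *square family* with integer budget $\mathcal B$:

$$r_j=q_{j-1},\qquad \kappa=(\mathcal BH)^8\,8^{2H^2},\qquad q_0=\kappa^{1+\sum_{i=0}^{H-1}8^i},\qquad s_j=\kappa^{4\cdot8^{H-j-1}}.$$

**Causal attention.** A model has $h$ heads, width $D$ and $p$ bits per number. Token $i$ has state $\sigma_i^\ell$ after layer $\ell$, and $\sigma_i^0$ depends only on the token and its position. Each layer applies causal softmax attention, followed by any positionwise function of the old state and the head outputs. The answer is read from the final token. As in the simulation of Chen et al. (2024), softmax numerators and denominators are assembled from partial sums held to $p$ bits, one for each table and each remaining token. We also allow each partial sum to factor out its largest score.

Cut the input after any table, giving a *prefix* and a *suffix*. In layer $\ell$, suffix token $i$ issues the *query* $(\ell,i,\sigma_i^{\ell-1})$. The prefix's partial sums for that query form its *reply*. They comprise at most $D+2$ numbers per head and table. By causality they depend only on the prefix and the query. Hence, for any integer $b\ge3HhDp$:

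> **(R)** The prefix assigns a $b$-bit reply to each query. For a suffix token $i$, the state $\sigma_i^\ell$ is determined by the reply to its query and the suffix states after layer $\ell-1$.

The lower bound uses only causality and (R).

**Full rewriting.** The model also has memory rows, whose initial states do not depend on the input. Memories and the final token may read the preceding layer's tokens and memories. All rows in a layer use the same attention projections. Memories change only by attention and residual addition. As in the PAT interface, rows may carry fixed address coordinates, and projections have numerical access to the stored fields.

**Theorem 3.1 (Linear causal depth, logarithmic rewriting depth).** The following hold for the square family.

1. Every causal model with $2hDpJ\le\mathcal B$ that answers all inputs correctly has at least $H+1$ layers.
2. A causal model with $H+1$ layers answers all inputs correctly. So does a rewriting model with $\lceil\log_2H\rceil+2$ layers and $N-2$ memories per layer. Both have $h=2$ and $D,p=O(\log N)$.
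3. Let $\mathcal B=\lceil2^{cH^2}\rceil$ for a sufficiently large constant $c$. Then both models fit the budget, and $H=\Theta(\log\log N)$.

This is Theorem H.1.1 of Anonymous (2026) with explicit layer counts. Sections 4 and 5 prove the two directions for general sizes, and Section 6 substitutes the square family.

## 4 Few queries cannot reveal many table entries

We will keep $t_0$ starts and $t_j$ versions of table $f_j$, and make $y_j$ take at least $a_j$ values, where

$$a_0=t_0,\qquad a_j=a_{j-1}t_js_j/2 .$$

**Proposition 4.1 (Three size inequalities force $H+1$ layers).** Suppose $r_H$ is even, every $r_j\le2^b$, and positive integers $t_0,\dots,t_{H-1}$ with $t_0\le q_0$ satisfy:

- (i) $r_j\ge16\,t_ja_{j-1}$ for $1\le j<H$;
- (ii) $a_j\ge6Hb\;t_jq_{j-1}$ for $1\le j<H$;
- (iii) $a_j\ge3Hb\;t_0\cdots t_{j-1}|W|$ for $0\le j<H$.

Then no causal model with property (R) and at most $H$ layers computes the lowest bit of $x_H-1$ on all inputs.

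**Proof: encode a table by its replies and take the most common code.**

Suppose such a model exists. Pad it to $H$ layers with identity layers, and always request the lowest bit. Put $m_j=a_j/(3Hb)$.

*1. Count initial segments.* A *$j$-grid* is a set $Z=Z_j\times\dots\times Z_1\times[t_0]$, where $Z_i$ consists of $t_i$ versions of $f_i$. Read as token strings, its members have at most $n_j$ distinct nonempty initial segments, where $n_0=t_0$ and $n_j=t_j(q_{j-1}+n_{j-1})$. Its tables also have at most $n_j$ entries in total. Condition (i) gives $a_j\le q_j$. Starting from $n_0\le q_0$, induction and (ii) give

$$n_j\le2t_jq_{j-1}\le m_j\le q_j\qquad(1\le j<H).\tag{4.1}$$

*2. State the invariant.* We prove the following for $j=0,\dots,H-1$.

> **Claim $j$.** For every prefix $(f_H,\dots,f_{j+1})$ there is a $j$-grid $Z$ such that, as the suffix ranges over $Z\times W$:
>
> (a) $y_j$ takes at least $a_j$ values;
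>
> (b) the final token's history $(\sigma_N^0,\dots,\sigma_N^j)$ takes at most $t_0\cdots t_{j-1}|W|$ values.

Claim $0$ holds because $y_0=x_0$ and $\sigma_N^0$ depends only on $w$.

*3. Encode the next table.* Assume Claim $j$. Fix any $f_H,\dots,f_{j+2}$; this list is empty if $j=H-1$. For each version $f$ of $f_{j+1}$, choose a grid $Z(f)$ given by the claim. Cut after $f$, run all suffixes in $Z(f)\times W$, and collect two kinds of queries:

- those of the final token in layers $1,\dots,j+1$, of which at most $(j+1)m_j$ are distinct by (b) and (iii);
- those of the other suffix tokens in layers $1,\dots,j$, of which at most $jn_j$ are distinct, since a token's state is determined by the initial segment ending there.

The *code* of $f$ first lists the table entries of $Z(f)$. It then lists the replies to these distinct queries, ordered by layer and, within a layer, lexicographically by query. The queries themselves are not written.

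The code determines the final token's history through layer $j+1$ on every suffix in $Z(f)\times W$. Indeed, the grid gives all initial suffix states. Once the states entering a layer are known on all suffixes, we can list that layer's queries, read their replies, and apply (R). This recovers all suffix states through layer $j$, and then the final token's state after layer $j+1$.

For $j\ge1$, (4.1) bounds the code by $(j+1)(n_j+m_j)\le2Hm_j$ words of $b$ bits. For $j=0$ it has at most $m_0$ words. Every code can therefore be padded to $\lfloor2a_j/3\rfloor<a_j$ bits. So some family $\mathcal F$, containing **more than a $2^{-a_j}$ fraction of all tables**, shares one code.

Let $Z$ be its common grid. By (a), choose a set $A$ of $a_j$ values taken by $y_j$ on $Z\times W$. The value $y_j$ depends only on the suffix, so the same $A$ serves every $f\in\mathcal F$.

*4. If $j<H-1$, extend the grid.* By (i) and Lemma 4.2 below, there is a set $Z_{j+1}\subseteq\mathcal F$ of $t_{j+1}$ tables whose images of $A$ cover at least $t_{j+1}a_j/2$ values. On $Z_{j+1}\times Z\times W$, the value $x_{j+1}$ attains all of them. It does not depend on $w_{j+1}$, so $y_{j+1}$ takes $s_{j+1}$ times as many values, hence at least $a_{j+1}$.

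The chosen tables share a code, so the history through layer $j+1$ depends only on the element of $Z\times W$. It takes at most $t_0\cdots t_j|W|$ values. This proves Claim $j+1$.

*5. If $j=H-1$, contradict correctness.* The code now determines the output on $Z\times W$. Thus, for each $y\in A$, the parity of $f(y)$ is the same for all $f\in\mathcal F$. Since $r_H$ is even, exactly a $2^{-a_j}$ fraction of all tables has these parities. But $\mathcal F$ is larger. □

**Lemma 4.2 (A dense family contains tables with many distinct values).** Let $A\subseteq[q]$ have size $a\ge1$, and let $r\ge16ta$. If $\mathcal F$ contains more than a $2^{-a}$ fraction of the maps $[q]\to[r]$, then $\mathcal F$ has $t$ distinct members whose images of $A$ cover at least $ta/2$ values.

**Proof: choose the tables one at a time.**

Suppose fewer than $t$ have been chosen. Reveal a uniformly random map on $A$, one entry at a time. Call an entry a *repeat* if its value is already covered or was revealed earlier. Whatever the past, this has probability at most $ta/r\le1/16$. A union bound over subsets of $A$ shows that at least $a/2$ repeats occur with probability at most $2^a16^{-a/2}=2^{-a}$. Some member of $\mathcal F$ therefore adds more than $a/2$ new values, and in particular has not been chosen before. Choose it and continue. □

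## 5 Nearest-address lookups give both upper bounds

**Proposition 5.1 (Following and doubling pointers).** If $N\ge64^{H^2}$ and $r_H\le N$, the two models in Theorem 3.1(2) exist.

**Proof: place each table on its own axis.**

By Lemma 5.2 below, a head can read any field from the row whose key is nearest to its query. We first treat these reads as exact.

*1. Embed the input.* Let $e_1,\dots,e_H$ be the standard basis of $\mathbb R^H$. The entry $f_j(y)$ has *address* $(N+y)e_j$. Tokens carry the following *links*.

| Token | Link |
|---|---|
| Start $x_0$ | $(N+x_0)e_1$ |
| Entry $f_j(y)=x$, for $j<H$ | $(N+x)e_{j+1}$ |
| Entry $f_H(y)$, where $y=(u-1)r_{H-1}+x$ with $x\in[r_{H-1}]$ | $(N+x)e_H$ |

Entries of $f_H$ also carry the $J$ binary digits of $f_H(y)-1$. The final token carries the one-hot bit index $\iota$ and the vector

$$\omega=\sum_{j=1}^{H-1}(w_j-1)r_j\,e_{j+1},\qquad\|\omega\|_2\le\|\omega\|_1<N .$$

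Every token carries its position, and every row carries a constant $1$. In the causal model, entry tokens carry their addresses. In the rewriting model, each entry has one memory, and that memory carries the address instead. Positions and addresses are stored with their squared norms. A further fixed field, *source*, holds $N-1$ on the final token and the position of the corresponding entry on each memory. All unspecified fields are zero.

*2. Apply the selectors by addition.* Let $R_0$ be the start token. For $1\le j\le H$, let $R_j$ be the entry $f_j(y_{j-1})$, and put $\pi_j=(N+x_{j-1})e_j+\omega$. The table gives

$$\operatorname{link}(R_j)+\omega=\pi_{\min(j+1,H)}\qquad(0\le j\le H).\tag{5.1}$$

The $j$th coordinate of $\pi_j$ is $N+y_{j-1}$. Hence the address of $R_j$ is the orthogonal projection of $\pi_j$ onto axis $j$, at distance less than $N$. The origin and all addresses on other axes are at distance greater than $N$. So the address of $R_j$ is the unique one nearest to $\pi_j$.

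In the first layer of both models, one head reads the link and digits at position *source*. A second reads $\omega$ at position $N$. The link and $\omega$ are added into a fresh field $T_0$, and the digits go into another. The final token now has $T_0=\pi_1$.

*3. Follow pointers causally.* For $k=1,\dots,H-1$, the final token uses one layer to read the link at the address nearest $T_{k-1}$ and to read $\omega$ again. It writes their sum into a fresh field $T_k$. By (5.1), $T_k=\pi_{k+1}$, so it holds $\pi_H$ after $H$ layers.

*4. Double pointers with memories.* In each later layer of the rewriting model, every row reads $T_k$ at the address nearest its own $T_k$, and writes the result into a fresh field $T_{k+1}$. This rule uses the same projections on all rows and needs no feedforward network. Let $M_0$ be the final token, and let $M_j$ be the memory of $R_j$ for $j\ge1$. By (5.1) and induction on $k$,

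$$T_k(M_j)=\pi_{\min(j+2^k,H)}\qquad(0\le j\le H).$$

The final token therefore holds $\pi_H$ after $1+\lceil\log_2H\rceil$ layers.

*5. Read the answer and count resources.* In either model, one more layer reads the digits $d_1,\dots,d_J$ at the address nearest $\pi_H$. The final token's feedforward network computes $\sum_i\operatorname{ReLU}(d_i+2\iota_i-2)$, which is the requested digit.

Every head outputs an average, so all pointer coordinates on all rows stay below $4N$ in magnitude, including rounding. Each read used above adds error at most $N^{-2}$ to the value it copies. The pointers $T_k$ that we use thus have error at most $(k+2)N^{-2}\le1/(16N)$, as Lemma 5.2 requires. The output has error $O(N^{-2})$, so comparison with $1/2$ gives the exact answer. There are $O(H)$ fields of dimension at most $H$ and three of dimension $J$. The width is $O(H^2+J)=O(\log N)$. □

**Lemma 5.2 (One head reads the nearest key).** Let $N\ge100$, and assume the following, with all dimensions at most $N$.

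- At most $2N$ rows are readable. Each stores an integer key vector $\alpha$ with $\|\alpha\|_1\le2N$, together with $\|\alpha\|_2^2$.
- Exactly one row has key nearest to an integer vector $\pi$, and the query vector $u$ satisfies $\|u-\pi\|_\infty\le1/(16N)$.
- Query and value coordinates have magnitude at most $4N$.

Then a softmax head with $O(\log N)$-bit numbers returns that row's value within $N^{-2}$ in each coordinate.

**Proof: expand the squared distance.**

Use the score $N(2\langle u,\alpha\rangle-\|\alpha\|_2^2)$, the inner product of $N(u,1)$ with $(2\alpha,-\|\alpha\|_2^2)$. At $u=\pi$, the expression in parentheses is the integer $\|\pi\|_2^2-\|\pi-\alpha\|_2^2$, so the nearest row wins by at least $1$. Replacing $\pi$ by $u$ changes each such expression by at most $1/4$. The other rows therefore have total weight at most $2Ne^{-N/2}$. They move the output by at most $16N^2e^{-N/2}\le N^{-2}/2$.

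All scores are polynomially bounded in $N$. With the largest scores factored out, the exponentials lie in $[0,1]$ and the denominator lies in $[1,2N]$. Rounding each operation to accuracy $\delta$ thus changes the output by at most $N^{O(1)}\delta$. With $O(\log N)$ bits this is below $N^{-2}/2$. □

## 6 The original sizes satisfy the inequalities, and so do smaller ones

**Proof of Theorem 3.1: compute three ratios.**

*Check the lower bound.* Take $b=H\mathcal B$. Since $J\ge2$, the budget gives $3HhDp\le b$ and $\log_2r_j\le J\le b$. The sizes $r_H$ and $s_j$ are even because $\kappa$ is. Put $t_j=\kappa^{8^{H-1-j}}$ and $v_j=t_{j+1}\cdots t_{H-1}$. Then

$$t_j=\kappa v_j^7,\qquad s_j=t_j^4,\qquad q_j=2^j\kappa v_ja_j .$$

In particular $t_0\le q_0$. The ratios in (i), (ii) and (iii) are

$$\frac{r_j}{t_ja_{j-1}}=2^{j-1}\kappa v_j,\qquad \frac{a_j}{t_jq_{j-1}}=2^{-j}\kappa^2v_j^{20},\qquad \frac{a_j}{t_0\cdots t_{j-1}|W|}=2^{-j}\kappa v_j^3 .$$

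Each is at least $2^{-H}\kappa\ge6Hb\ge16$. Proposition 4.1 gives part 1.

*Check the upper bounds and the length.* Since $N\ge\kappa\ge64^{H^2}$ and $r_H=q_{H-1}\le N$, Proposition 5.1 gives part 2.

We have $q_{H-1}=\kappa t_0v_0^5\le t_0^2$, so $t_0\le N\le2+2q_{H-1}\le t_0^3$. For $\mathcal B=\lceil2^{cH^2}\rceil$ with $c\ge1$, this gives $\log N=\Theta(c\,8^HH^2)$ with absolute implied constants. Hence $H=\Theta(\log\log N)$ for fixed $c$. Both constructions have

$$2hDpJ=O(\log^3N)=O(c^38^{3H}H^6),$$

which is at most $\mathcal B$ for all $H\ge2$ once $c$ is large. This is part 3. □

Proposition 4.1 does not require square tables. Making each range only as large as (i) demands gives much shorter inputs.

**Corollary 6.1 (Rectangular tables allow exponentially longer chains).** Fix an integer $C\ge3$. For all large $H$ there are task sizes with

$$H=\Theta\big(\sqrt{\log N/\log\log N}\big)$$

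on which the minimum depth of a correct causal model with $hDp\le(\log_2N)^C$ is $H+1$. Rewriting uses $\lceil\log_2H\rceil+2$ layers with the resources of Theorem 3.1(2).

**Proof: use the same selector size at every stage.**

Put $b=H^{2C+2}$ and $s=384Hb$. Take $s_j=s$, $t_j=s^H$, $q_0=32a_0$, $r_H=2$, and $r_j=16t_ja_{j-1}$ for $1\le j<H$. Then

$$a_j=s^{H(j+1)}(s/2)^j,\qquad q_j=32a_j .$$

The three ratios are $16$, $\;s/64=6Hb$, and $s(s/2)^j\ge3Hb$, so (i)–(iii) hold. Also $s^{H^2}\le N\le s^{H^2+H}$, so $\log N=\Theta(H^2\log H)$. For large $H$ we have $3H(\log_2N)^C\le b$, which gives both (R) and $r_j\le2^b$. Propositions 4.1 and 5.1 apply, and the causal construction has $hDp=O(\log^2N)$. □

## 7 Conclusion

The depth gap between causal attention and rewriting follows from a direct count. For every fixed prefix, some family of continuations reaches more entries of the next table than its queries can reveal. One pigeonhole step per table propagates this property, and one lookup rule gives both the matching causal model and the logarithmic-depth rewriting model.

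**Limitations and future work.** Like the original theorem, the lower bound concerns exact correctness with finite-precision attention sums and no appended scratch tokens. It gives no average-case bound. The PAT paper's locality and storage results are separate statements that we have not reproved. We do not know whether the depth in Corollary 6.1 can be raised to $(\log N)^{1-o(1)}$.
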